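\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Lo}{L_{\mathrm{o}}}
\newcommand{\Lg}{L_{\mathrm{g}}}

\begin{document}
\title{Optimal Functional Approximation for Decentralized Differentially Private Distribution Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cumulative distribution function (CDF) can be estimated under differential privacy by approximating it with $s$ functions from a dictionary of size $m$. This paper determines, up to absolute constants, the worst-case error that must be added to the approximation error. The result covers any number of sites, with arbitrary sample sizes and arbitrary privacy budgets $\epsilon_q\le1$, together with optional public data. For $N$ records divided equally among $S$ sites, the square of the added error has order $1/N+(SK^2+K^3)/(N\epsilon)^2$. Here $K$ has order $\log(2s)$ for orthonormal dictionaries and $\log(2s\log(em))$ for general ones, capped at $\log(N^2\epsilon^2/S)$. Unequal budgets produce every power of $K$ between two and three. A one-round protocol with pure differential privacy attains the rate. The matching lower bound allows unlimited interaction and $\delta\le1/N$. These results improve the error bounds of Tao and Sarwate for polynomial projection and matching pursuit, and the sharp rates recently found for the central and local models are their two extreme cases.
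\end{abstract}

\section{Introduction}
\IEEEPARstart{Q}{uantiles}, ranks and tail probabilities can all be read from the cumulative distribution function (CDF), which makes it a natural summary to publish. When the records are sensitive, the summary should satisfy differential privacy (DP)~\cite{DMNS}. The records are often held by institutions that differ in size and in privacy requirements, and that trust neither each other nor a server.

Tao and Sarwate~\cite{TS} proposed to treat this task as function approximation, with decentralized data as a main motivation. Their two error bounds concern one site with $n$ records. Both bound the $L^2$ error by the approximation error $\alpha$, an empirical error of order $n^{-1/2}$, and a privacy error. For projection onto $s$ Legendre polynomials, the privacy error stated in~\cite[Theorem~3]{TS} is about $s^{5/2}\sqrt{\log s\,\log(1/\delta)}/(n\epsilon)$. For matching pursuit over an orthonormal dictionary, the bound in~\cite[Theorem~5]{TS} contains the sum of the absolute values of the selected coefficients, which does not vanish as $n$ grows. They ask for a tighter bound and for guarantees with non-orthogonal dictionaries.

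Without a dictionary, sharp results exist for two trust models. With one curator, tree and wavelet mechanisms~\cite{DNPR,CSS,XWG} have polylogarithmic error in counts. In earth mover's distance, the empirical measure can be released with error $O(\log^{3/2}(n\epsilon)/(n\epsilon))$ under pure DP~\cite{BSV}, and Chebyshev moments give $O(\log(n\epsilon)\sqrt{\log(1/\delta)}/(n\epsilon))$ under approximate DP~\cite{MMRS}. Harrison and Leeman~\cite{HL} proved that the optimal mean squared error for prefix sums is $\Theta(\log^3(n\epsilon)/\epsilon^2)$ when $\delta\le1/n$; see also~\cite{BDL} for the maximum error. In the local model, each of $N$ sites holds one record. There Liu, Chang and Hu~\cite{LCH} proved that the optimal squared $L^2$ error under pure DP is $\Theta(\log^2(N\epsilon^2)/(N\epsilon^2))$, which matches the method of~\cite{CKS}. For unequal sites, Cai, Chakraborty and Vuursteen~\cite{CCV} developed weighted wavelet estimators and lower bounds for nonparametric regression.

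What happens between the two models, and what does a dictionary cost? The existing lower bounds do not settle either question. The central proof uses group privacy, which does not detect that the sites add noise separately. The local proof uses Fisher information, which misses the third logarithm. We give one argument that captures both effects, and a budget allocation that matches it.

The paper makes four contributions.
\begin{itemize}
\item We give a one-round, pure DP estimator with error $\alpha+O(R_L)$, where $R_L$ is an explicit function of the sample sizes, the budgets and a depth $L$ (Theorem~\ref{thm:upper}). At one site, the privacy error is $O(\log^{3/2}(2s)/(n\epsilon))$ for polynomials and for orthonormal dictionaries of any size. A general dictionary enters only through $\log\log m$.
\item We prove that $R_L$ is optimal for every configuration of sites, among all interactive protocols (Theorem~\ref{thm:lower}). The lower bound holds even in earth mover's distance. It also gives the minimax rate over all CDFs.
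\item We evaluate the rate. Dividing the data equally among logarithmically many sites costs only a constant factor, public data shorten the logarithm, and unequal budgets give exponents that occur in neither extreme model (Corollaries~\ref{cor:equal} and~\ref{cor:power}).
\item For equal sites with different distributions, we find the minimax rate for the pooled CDF (Theorem~\ref{thm:noniid}).
\end{itemize}

\section{Background}

\subsection{Differential Privacy}
There are $S$ sites. Site $q$ holds $n_q\ge1$ records $X_{qi}$ and its own random coins. A \emph{protocol} starts with public randomness and takes an arbitrary finite number of steps. At each step, the transcript so far determines a site, and that site appends a message computed from the transcript, its records and its coins. The output is a function of the final transcript $T$.

\begin{definition}[Private Protocol]
A protocol is private with parameters $(\epsilon_q,\delta_q)_{q\le S}$ if
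\[
\PP(T\in E\mid X)\le e^{\epsilon_q}\,\PP(T\in E\mid X')+\delta_q
\]
for every event $E$, every $q$, and all data sets $X,X'$ that differ by replacing one record at site $q$.
\end{definition}

We assume $\epsilon_q\in(0,1]\cup\{\infty\}$. The value $\infty$ marks a public site, on which there is no constraint. Put $w_q=n_q\epsilon_q$ and $N=\sum_qn_q$.

\subsection{CDF Estimation}
Except in Section~\ref{sec:noniid}, the records are i.i.d.\ with an arbitrary CDF $F$ on a known interval, which we rescale to $[0,1]$. For a dictionary $\mathcal D=\{\phi_i\}_{i=1}^m\subset L^2[0,1]$ and $1\le s\le m$, a function is \emph{$s$-sparse} if it is a linear combination of at most $s$ atoms $\phi_i$. Polynomial projection is the case of $s=m$ normalized Legendre polynomials. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. Table~\ref{tab} collects the notation.

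\begin{table}[h]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$F_n^{(q)}$ & empirical CDF of site $q$\\
$\alpha_s(F)$ & $L^2$ distance from $F$ to the $s$-sparse functions\\
$G$, $\tilde F^s$ & private estimate before and after the sparse fit\\
$\Lo=\lceil\log_2(2s)\rceil$ & depth for an orthonormal dictionary\\
$\Lg=\lceil3\log_2(2s\ln(em))\rceil$ & depth for a general dictionary\\
$[Y]_p=(\E|Y|^p)^{1/p}$ & moment norm of a random variable\\ \hline
\end{tabular}
\end{table}

\begin{definition}[The Rate]
For integers $\ell\ge1$ and $1\le L\le\infty$, let
\begin{equation}\label{eq:rate}
\Lambda_\ell=\min_{A_1,A_2,A_3}\Bigg\{\sum_{q\in A_1}w_q+\sqrt{\ell\sum_{q\in A_2}w_q^2}+\sqrt{2^\ell\Big(1+\sum_{q\in A_3}n_q\Big)}\Bigg\},
\qquad
R_L^2=\sum_{\ell=1}^L\frac{\ell^2}{\Lambda_\ell^2}.
\end{equation}
The minimum is over partitions of the sites into three possibly empty sets.
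\end{definition}

The three terms describe sites that act like a central curator, sites that act like local users, and sites that are limited by sampling. The first two form the interpolation functional that governs the tails of Rademacher sums~\cite{MS}. Directly from the definition,
\[
2^{\ell/2}\le\Lambda_\ell\le\Lambda_{\ell+1}\le\sqrt2\,\Lambda_\ell .
\]
Grouping the terms of $R_{kL}^2$ into blocks of length $k$ therefore gives
\begin{equation}\label{eq:dilate}
R_L^2\le R_{kL}^2\le2^kk^3\sum_{\ell\le L}\frac{\ell^2}{\Lambda_{k\ell}^2}\le2^kk^3R_L^2 .
\end{equation}
So a constant factor in the depth changes the rate by at most a constant factor. Finally, put $\tau_*=\sum_q\min(w_q^2,n_q)\le N$. The partition with $A_2=\{q:w_q^2\le n_q\}$ and $A_1=\emptyset$ shows that
\begin{equation}\label{eq:first}
R_L^2\ge\Lambda_1^{-2}\ge\frac1{3(1+\tau_*)} .
\end{equation}

\section{CDF Approximation as Budget Allocation}
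Our sites do not perturb the dictionary coefficients. They perturb Haar coefficients of their empirical CDFs, and the server fits the dictionary afterwards. Haar noise~\cite{XWG}, the assignment of different levels to different users~\cite{CKS}, and weighted aggregation~\cite{CCV} are known devices. The new step is the choice of how much each site spends on each level.

A dyadic interval $v$ has \emph{level} $\ell$ if $|v|=2^{1-\ell}$. Its left and right halves are $v^+$ and $v^-$, and $h_v=\ind_{v^+}-\ind_{v^-}$. Let $\mathcal H_\ell$ consist of the functions $|v|^{-1/2}h_v$ of level $\ell$, with the constant function added to $\mathcal H_1$. Together these sets form an orthonormal basis of $L^2[0,1]$. With $b_\ell=2^{(1-\ell)/2}$, we have $|\mathcal H_\ell|b_\ell^2\le2$ and
\begin{equation}\label{eq:sens}
\sum_{\varphi\in\mathcal H_\ell}|\langle\ind_{[x,1]},\varphi\rangle|\le b_\ell\qquad(0\le x\le1).
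\end{equation}
Indeed, $\int_x^1h_v$ vanishes unless $x\in v$ and has absolute value at most $|v|/2$. For $\ell=1$ the sum is $1-x+\min(x,1-x)\le1$.

Site $q$ will spend privacy budget $u_{q\ell}/n_q$ on level $\ell$. Write $\tau_\ell=\sum_qu_{q\ell}^2$. The first $L$ levels are allocated greedily, with targets
\[
t_\ell=\frac1{30}\min_{\ell\le k\le L}\frac{\Lambda_k}{k}.
\]
Start with balances $r_q=w_q/2$ and process $\ell=1,\dots,L$ in order. If $t_\ell^2\le2^\ell$, \emph{skip} the level. Otherwise site $q$ offers $\min(r_q,\sqrt{2^\ell n_q},t_\ell)$. Accept offers one at a time until the sum of their squares is at least $t_\ell^2$. An accepted offer becomes $u_{q\ell}$ and is subtracted from $r_q$. All other $u_{q\ell}$ are zero. Lemma~\ref{lem:alloc} (proved in the Appendix) shows that this rule works.

\begin{lemma}[Greedy Allocation]\label{lem:alloc}
The offers reach the target at every level that is not skipped. The allocation satisfies $\sum_{\ell\le L}u_{q\ell}\le w_q/2$, $u_{q\ell}^2\le2^\ell n_q$, and
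\[
\sum_{\ell\le L\text{ not skipped}}\frac1{\tau_\ell}+\sum_{\ell\le L\text{ skipped}}2^{-\ell}\le2700R_L^2 .
\]
\end{lemma}

\begin{algorithm}[h]
\caption{One-Round Private Sparse Approximation}\label{alg}
\textbf{Input:} The sites' data and budgets, a depth $L$, a dictionary $\mathcal D$, and a sparsity level $s$.\\
\textbf{Output:} $G$ and $\tilde F^s$. If $\tau_*<1$, both are zero and nothing is sent.
\begin{enumerate}
\item Put $H=\lceil\log_2(1+N)\rceil$ and replace $L$ by $\min(L,H)$. Allocate the levels $\ell\le L$ greedily. For $L<\ell\le H$, put $u_{q\ell}=\min(w_q,\sqrt{n_q})/(4(\ell-L)^2)$.
\item Whenever $u_{q\ell}>0$, site $q$ sends
$\tilde c_{q\varphi}=\langle F_n^{(q)},\varphi\rangle+\mathrm{Laplace}(0,2b_\ell/u_{q\ell})$
for all $\varphi\in\mathcal H_\ell$, with independent noise.
\item With weights $\lambda_{q\ell}=u_{q\ell}^2/\tau_\ell$, the server forms
$G=\sum_{q,\ell:\,u_{q\ell}>0}\lambda_{q\ell}\sum_{\varphi\in\mathcal H_\ell}\tilde c_{q\varphi}\,\varphi$.
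\item Let $\tilde F^s$ be an $s$-sparse function closest to $G$ in $L^2$.
\end{enumerate}
\end{algorithm}

Each message has $O(N)$ entries, and it depends on the dictionary only through $L$. For an orthonormal dictionary, Step~4 keeps the $s$ largest coefficients of $G$, so it is ordinary matching pursuit. For a general dictionary it is a best-subset fit, which we do not claim can be computed efficiently.

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg} is private with parameters $(\epsilon_q,0)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:sens}, the level-$\ell$ coefficients of site $q$ have $\ell_1$ sensitivity at most $2b_\ell/n_q$. By the Laplace mechanism~\cite{DMNS}, the privacy loss is at most $\sum_\ell u_{q\ell}/n_q\le(\frac12+\frac{\pi^2}{24})\epsilon_q\le\epsilon_q$.
\end{proof}

\section{Polynomial Projection and Sparse Approximation}

\begin{theorem}[Upper Bound for $\|F-\tilde F^s\|_2$]\label{thm:upper}
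Take $L=\Lo$ if $\mathcal D$ is orthonormal and $L=\Lg$ otherwise. For every CDF $F$ and every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|F-\tilde F^s\|_2\le\alpha_s(F)+Ct\,R_L .
\]
Consequently $\E\|F-\tilde F^s\|_2\le\alpha_s(F)+CR_L$. If instead $L=H$, then $\E\|F-G\|_2^2\le CR_\infty^2$.
\end{theorem}
\begin{proof}
If $\tau_*<1$, the error is at most $1\le\sqrt6R_L$ by~\eqref{eq:first}. Assume $\tau_*\ge1$, so that $1/\tau_*\le6R_L^2$.

Let $g$ be a best $s$-sparse approximation of $F$. Let $\mathcal W$ be the span of the at most $2s$ atoms used by $g$ and $\tilde F^s$, and let $P_{\mathcal W}$ be the orthogonal projection onto it. The function $G'=F+P_{\mathcal W}(G-F)$ has the same projection onto $\mathcal W$ as $G$. Hence $\|G'-\tilde F^s\|_2\le\|G'-g\|_2$, and the triangle inequality gives
\[
\|F-\tilde F^s\|_2\le\alpha_s(F)+2\|P_{\mathcal W}(G-F)\|_2 .
\]
Write $G-\E G=\xi_0+\xi_1+\xi_2$. Here $\xi_0$ is the sampling fluctuation, $\xi_1$ is the Laplace noise on levels at most $L$, and $\xi_2$ is the remaining Laplace noise. Let $\Gamma$ be the maximum of $\|P_{\mathcal W}\xi_2\|_2$ over all spans of at most $2s$ atoms. Then
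\[
\|P_{\mathcal W}(G-F)\|_2\le
\underbrace{\|\E G-F\|_2}_{\text{omitted levels}}
+\underbrace{\|\xi_0\|_2}_{\text{empirical error}}
+\underbrace{\|\xi_1\|_2+\Gamma}_{\text{privacy error}} .
\]
We show that each term has moment norm $O(pR_L)$ for $p\ge4$.

\emph{Omitted levels.} Since $F=\E\ind_{[X,1]}$, its level-$\ell$ component has norm at most $b_\ell$ by~\eqref{eq:sens}. The reported levels are unbiased. Lemma~\ref{lem:alloc} and~\eqref{eq:first} give
\[
\|\E G-F\|_2^2\le\sum_{\ell\text{ skipped}}2^{1-\ell}+2^{1-H}\lesssim R_L^2 .
\]

\emph{Empirical error.} Each record of site $q$ contributes to $G$ an independent vector of squared norm at most $n_q^{-2}\sum_\ell\lambda_{q\ell}^2b_\ell^2$. We have $\lambda_{q\ell}/n_q\le2^\ell/\tau_\ell$ for $\ell\le L$, and $\lambda_{q\ell}/n_q\le1/\tau_*$ for $\ell>L$. Since $\sum_q\lambda_{q\ell}=1$, the bounds on the squared norms sum to
\[
V=\sum_\ell b_\ell^2\sum_q\frac{\lambda_{q\ell}^2}{n_q}\le\sum_{\ell\le L\text{ not skipped}}\frac2{\tau_\ell}+\frac2{\tau_*}\lesssim R_L^2 .
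\]
Thus $\E\|\xi_0\|_2^2\le V$, and the bounded differences inequality gives $\PP(\|\xi_0\|_2>\sqrt V+\sqrt{2Vt})\le e^{-t}$.

\emph{Privacy error.} The Haar coefficients of the noise are independent, with variance $8b_\ell^2/\tau_\ell$ at level $\ell$. Any linear combination $Y$ of independent centered Laplace variables satisfies $[Y]_p\le Cp[Y]_2$, as its moment generating function shows. Minkowski's inequality in $L^{p/2}$ then gives, for a fixed subspace $\mathcal W$ and $j\in\{1,2\}$,
\begin{equation}\label{eq:lap}
\big[\|P_{\mathcal W}\xi_j\|_2\big]_p\le Cp\,\big(\E\|P_{\mathcal W}\xi_j\|_2^2\big)^{1/2}.
\end{equation}
By Lemma~\ref{lem:alloc}, $\E\|\xi_1\|_2^2\le16\sum1/\tau_\ell\lesssim R_L^2$, which settles $\xi_1$.

If $L\ge H$, then $\xi_2=0$. Otherwise its covariance operator $\Sigma$ has the eigenvalue $256(\ell-L)^42^{-\ell}/\tau_*$ with multiplicity $2^{\ell-1}$, for $L<\ell\le H$. Therefore
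\[
\|\Sigma\|_{\mathrm{op}}\lesssim2^{-L}/\tau_*,\qquad\|\Sigma\|_{\mathrm{HS}}^2\lesssim2^{-L}/\tau_*^2 .
\]
For an orthonormal dictionary, the Cauchy--Schwarz inequality gives $\Gamma^4\le2s\sum_i\langle\xi_2,\phi_i\rangle^4$. Since $2^L\ge s$,
\[
[\Gamma]_p^4\lesssim sp^4\sum_i\langle\Sigma\phi_i,\phi_i\rangle^2\le sp^4\|\Sigma\|_{\mathrm{HS}}^2\lesssim p^4/\tau_*^2 .
\]
For a general dictionary, $\Gamma$ is a maximum over at most $m^{2s}$ subspaces of dimension at most $2s$. Apply~\eqref{eq:lap} with exponent $p'=p+2s\ln m$. Since $2^L\ge(s\ln(em))^3$,
\[
[\Gamma]_p\le[\Gamma]_{p'}\lesssim m^{2s/p'}p'\sqrt{s\|\Sigma\|_{\mathrm{op}}}
\lesssim\frac{p\,s^{3/2}\ln(em)\,2^{-L/2}}{\sqrt{\tau_*}}\le\frac p{\sqrt{\tau_*}} .
\]
In both cases $[\Gamma]_p\lesssim pR_L$. Markov's inequality with $p=4t$ gives the tail bound. When $L=H$, the bounds on the first three terms control $\|G-F\|_2$ itself.
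\end{proof}

\begin{remark}
At one site, the two sources of randomness can be kept apart. Use $u_{1\ell}=n\epsilon/(2L)$ for $\ell\le L$ and $u_{1\ell}=n\epsilon/(4(\ell-L)^2)$ for $L<\ell\le H$. The proof then has $V\le2/n$ and $\sum_{\ell\le L}1/\tau_\ell=4L^3/(n\epsilon)^2$, with $(n\epsilon)^2$ in place of $\tau_*$ in $\Sigma$. With probability at least $1-e^{-t}$,
\[
\|F-\tilde F^s\|_2\le\alpha_s(F)+C\sqrt{\frac tn}+\frac{Ct\,L^{3/2}}{n\epsilon}.
\]
This replaces the factor $s^{5/2}$ in~\cite[Theorem~3]{TS} by $\log^{3/2}(2s)$, and it removes the nonvanishing term in~\cite[Theorem~5]{TS}. Projecting onto the monotone $[0,1]$-valued functions afterwards gives a valid CDF with no larger error~\cite[Proposition~1]{TS}.
\end{remark}

\begin{remark}
A change of mechanism is necessary. Algorithm~1 of~\cite{TS} adds independent Gaussian noise of standard deviation $\sigma$ to the monomial moments. The noise in its Legendre coefficient of degree $k$ then has standard deviation at least $\sigma\sqrt{k+1/2}\,2^{-k}\binom{2k}k/(k+1)\asymp\sigma2^k/k$. So the polynomial dependence stated in~\cite[Theorem~3]{TS} fails for that mechanism at large degree. Its proof treats the signed monomial coefficients of the Legendre polynomials as nonnegative. We do not use that theorem.
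\end{remark}

\section{Lower Bounds for Interactive Protocols}\label{sec:lower}
Throughout this section, the protocol is private with $\sum_qn_q\delta_q\le1$, and $\hat F\in L^1[0,1]$ is its output. We measure error in $L^1$, which is the earth mover's distance when $\hat F$ is a CDF. Since $\|\cdot\|_1\le\|\cdot\|_2$, the bounds also hold in $L^2$.

The proof integrates by parts against a prior, as in the van Trees inequality~\cite{GL}, but with a nonlinear test function. That function is the distribution of a random walk down the dyadic tree, steered by the estimation error. Randomized tree decoders appear in~\cite{GKKMW,BDL}, and clipped scores with a telescoping potential appear in~\cite{HL}. Those works combine them with group privacy. We differentiate the decoder instead, which lets us treat each site separately.

\subsection{A Hard Family of Distributions}
Fix $J\ge1$ and put $\gamma=\min(1,8^J/\Lambda_1)$. Let $\mathcal V_\ell$ be the set of dyadic intervals of levels $1,\dots,\ell$. Define
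\[
f_\theta=1+\sum_{v\in\mathcal V_J}\theta_vh_v,\qquad|\theta_v|\le\gamma|v|/4 .
\]
Under the prior $\pi$, the $\theta_v$ are independent, with symmetric triangular densities on these ranges. Each $f_\theta$ is a density with values in $[1/2,3/2]$. Its CDF $F_\theta$ is piecewise linear on the grid of mesh $2^{-J}$, and by~\eqref{eq:first},
\begin{equation}\label{eq:local}
\sup_x|F_\theta(x)-x|\le\gamma\le8^JR_J .
\end{equation}

For a fixed $\ell\le J$, a \emph{leaf} is a dyadic interval $I$ of length $2^{-\ell}$. We write $v\supset I$ for its $\ell$ ancestors in $\mathcal V_\ell$, and $h_v(I)$ for the value of $h_v$ on $I$. The directional derivative
\[
D_I=\sum_{v\supset I}\frac{h_v(I)}{|v|}\frac{\partial}{\partial\theta_v}
\qquad\text{satisfies}\qquad D_If_\theta=2^\ell\ind_I-1,
\]
by the Haar expansion of $\ind_I$. The score of site $q$ in this direction, given the transcript, is
\[
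\zeta_{qI}=\E_\theta\Big[\sum_{i\le n_q}\frac{2^\ell\ind_I(X_{qi})-1}{f_\theta(X_{qi})}\,\Big|\,T\Big].
\]
Let $\psi_v$ consist of a symmetric tent of height $1$ on $v^+$ and one of height $-1$ on $v^-$. Thus $\psi_v$ vanishes outside $v$, has mean zero, and satisfies $\psi_v'=4(h_{v^+}-h_{v^-})/|v|$. Define $d^I\in\mathbb R^{\mathcal V_\ell}$ by $d^I_v=2^\ell\int_I\psi_v$. The next three lemmas are proved in the Appendix.

\begin{lemma}[Largest Score]\label{lem:score}
For every $\theta$, $\E_\theta\max_I|\sum_q\zeta_{qI}|\le C\Lambda_{2\ell}$.
\end{lemma}

\begin{lemma}[Steered Walk]\label{lem:walk}
There are Lipschitz functions $\mu_I:\mathbb R^{\mathcal V_\ell}\to[0,1]$ with $\sum_I\mu_I=1$ such that, for almost every $z$,
\[
\sum_I\langle d^I,\nabla\mu_I(z)\rangle\ge2^{-10}\Big(7\ell-30\sum_{v\in\mathcal V_\ell}|v|\min(|z_v|,1)\Big).
\]
\end{lemma}

\begin{lemma}[Weak-Type Bound]\label{lem:weak}
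For $g\in L^1[0,1]$ and $\lambda>0$, the set of $y$ with $\sum_{v\ni y}(\int\psi_v'g)^2>\lambda^2$ has measure at most $34\|g\|_1/\lambda$.
\end{lemma}

\begin{proposition}\label{prop:bayes}
There is an absolute $c_0>0$ such that $\E\|\hat F-F_\theta\|_1\ge c_0R_J$ when $\theta\sim\pi$.
\end{proposition}
\begin{proof}
Put $e_v=\int\psi_v'(\hat F-F_\theta)=\int\psi_v'\hat F+\int\psi_vf_\theta$. Fix $\ell\le J$ and $\sigma>0$, and let $z=(e_v/\sigma)_{v\in\mathcal V_\ell}$. For a fixed transcript, $z$ is affine in $\theta$ and $D_Iz=d^I/\sigma$. This affine map is onto, because $\int\psi_vh_v>0$ and $\int\psi_vh_u=0$ unless $u\subseteq v$. So Lemma~\ref{lem:walk} applies for almost every $\theta$.

For fixed data and transcript, the function $\pi(\theta)\mu_I(z)\prod_{q,i}f_\theta(X_{qi})$ is Lipschitz in $\theta$ and vanishes on the boundary of the parameter box. Its $D_I$ derivative therefore integrates to zero. Now integrate over the data and over the conditional law of $T$ given the data, which does not involve $\theta$. Summing over leaves gives
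\begin{align*}
\frac1\sigma\E\sum_I\langle d^I,\nabla\mu_I(z)\rangle
&=-\E\sum_I\mu_I(z)\Big(D_I\ln\pi+\sum_q\zeta_{qI}\Big)\\
&\le\E\max_I|D_I\ln\pi|+\E\max_I\Big|\sum_q\zeta_{qI}\Big| .
\end{align*}
The triangular prior has $\E|\partial\ln\pi/\partial\theta_v|=8/(\gamma|v|)$. Hence the first term on the right is at most
\[
\sum_{v\in\mathcal V_\ell}\frac8{\gamma|v|^2}\le\frac{2\cdot8^\ell}\gamma\le2\max(8^\ell,\Lambda_1)\le2\Lambda_{6\ell}.
\]
By Lemma~\ref{lem:score}, the whole right side is at most $C_1\Lambda_{6\ell}$ for an absolute $C_1$. Choose $\sigma=\sigma_\ell=\ell/(2^{10}C_1\Lambda_{6\ell})$. Lemma~\ref{lem:walk} then yields
\begin{equation}\label{eq:levels}
\E\sum_{v\in\mathcal V_\ell}|v|\min(|e_v|,\sigma_\ell)\ge\ell\sigma_\ell/5 .
\end{equation}

It remains to combine these inequalities over $\ell$. Let $Y$ be an independent uniform point of $[0,1]$, and let $Z_k=|e_v|$ for the level-$k$ interval $v$ containing $Y$. Put
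\[
W_\ell=\frac1\ell\sum_{k\le\ell}\min(Z_k,\sigma_\ell),\qquad W^2=\sum_{\ell\le J}W_\ell^2,\qquad\rho^2=\sum_{\ell\le J}\sigma_\ell^2 .
\]
By~\eqref{eq:levels}, $\E W_\ell\ge\sigma_\ell/5$, so $\E W\ge\rho/5$ by Jensen's inequality. Also $W\le\rho$, and hence $\PP(W>\rho/10)\ge1/10$. Hardy's inequality states that $\sum_\ell(\ell^{-1}\sum_{k\le\ell}Z_k)^2\le4\sum_kZ_k^2$. Together with Lemma~\ref{lem:weak}, it gives
\[
\frac1{10}\le\PP\Big(\sum_{k\le J}Z_k^2>(\rho/20)^2\Big)\le\frac{680}\rho\,\E\|\hat F-F_\theta\|_1 .
\]
Finally, $\rho\gtrsim R_J$ by~\eqref{eq:dilate} with $k=6$.
\end{proof}

\subsection{Optimality for Polynomials and Dictionaries}

\begin{theorem}[Lower Bound for $\|F-\hat F\|_1$]\label{thm:lower}
Fix any sites with $\sum_qn_q\delta_q\le1$, and let $1\le s\le m$.
\begin{itemize}
\item[(a)] For every private protocol, some CDF $F$ that equals a polynomial of degree less than $s$ on $[0,1)$ satisfies $\E\|F-\hat F\|_1\ge cR_{\Lo}$.
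\item[(b)] There is a dictionary of size $m$ such that, for every private protocol, some CDF $F$ satisfies $\E\|F-\hat F\|_1\ge\alpha_s(F)+cR_{\Lg}$.
\item[(c)] The minimax expected error over all CDFs has order $R_\infty$, in both $L^1$ and $L^2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We construct a randomized map that turns a record drawn from $F_\theta$ into a record with a polynomial CDF $F_\theta^*$, in such a way that
\begin{equation}\label{eq:embed}
\|F^*_\theta-F^*_{\theta'}\|_1\ge\tfrac12\|F_\theta-F_{\theta'}\|_1 .
\end{equation}
If $s\le256$, take $J=1$ and map $X$ to $\ind(X>1/2)$. Then $F^*_\theta$ equals the constant $F_\theta(1/2)$ on $[0,1)$. The difference $F_\theta-F_{\theta'}$ is a tent with its peak at $1/2$, so~\eqref{eq:embed} holds.

If $s>256$, take $k=s-1$ and $J=\lfloor\log_{16}k\rfloor-1\ge1$. Map $X$ to the $\lceil kX\rceil$-th smallest of $k$ independent uniform variables. The new CDF is the Bernstein polynomial $F^*_\theta=B_kF_\theta$, where $B_kg(y)=\E\,g(\mathrm{Bin}(k,y)/k)$. The function $g=F_\theta-F_{\theta'}$ is affine on cells of length $2^{-J}$, so its Lipschitz constant is at most $4^{J+1}\|g\|_1$. Therefore
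\[
\|B_kg-g\|_\infty\le\frac{4^{J+1}\|g\|_1}{2\sqrt k}\le\frac12\|g\|_1,
\]
which proves~\eqref{eq:embed}.

Apply the map to each record and run the given protocol. The resulting protocol is private. Let $\hat\theta$ minimize $\|F^*_{\hat\theta}-\hat F\|_1$ over the parameter box. By~\eqref{eq:embed}, $\|F_{\hat\theta}-F_\theta\|_1\le4\|\hat F-F^*_\theta\|_1$. Proposition~\ref{prop:bayes} gives error at least $c_0R_J/4$ for some $\theta$. Since $\Lo\le CJ$, the claim follows from~\eqref{eq:dilate}.

(b) Let $m_0$ be a large absolute constant. If $m\le m_0$ or $\ln(em)\le s$, then $\Lg\le C\Lo$, and by (a) the first $m$ Legendre polynomials suffice. Otherwise take $J=\lfloor\frac12\log_2\ln m\rfloor$, so that $\Lg\le CJ$. Round the values of $F_\theta$ at the grid points to a mesh of $c_0R_J/2$ and interpolate linearly. By~\eqref{eq:local}, this produces at most $(C8^J)^{2^J}$ functions, which is at most $m$ when $m_0$ is large. Take any dictionary of size $m$ that contains them. Then $\alpha_s(F_\theta)\le c_0R_J/2$ for all $\theta$, and Proposition~\ref{prop:bayes} and~\eqref{eq:dilate} give the claim.

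(c) The series $R_\infty^2$ converges. Use (a) with $s$ large for the lower bound and Theorem~\ref{thm:upper} for the upper bound.
\end{proof}

\begin{remark}
In (a), the Legendre dictionary has $\alpha_s(F)=0$. Thus Theorem~\ref{thm:upper} is optimal for polynomial projection at every degree, and in the worst case over orthonormal dictionaries. Part (b) shows that the dependence on $\log\log m$ is necessary for general dictionaries. A particular dictionary may allow a smaller error.
\end{remark}

\section{Effect of the Sites}

\subsection{Number of Sites and Public Data}

\begin{corollary}\label{cor:equal}
Suppose that $S$ private sites each have $n$ records and budget $\epsilon\le1$, and that there are also $n_0\ge0$ public records. Assume $Q:=Sn^2\epsilon^2\ge2(1+n_0)$. Then
\[
R_L^2\asymp\frac1{Sn+n_0}+\frac{SK^2+K^3}{(Sn\epsilon)^2},\qquad
K=\min\Big(L,\Big\lfloor\log_2\frac Q{1+n_0}\Big\rfloor\Big).
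\]
\end{corollary}
\begin{proof}
In any partition, one part contains at least a third of the private sites. Hence $\Lambda_\ell^2\asymp2^\ell(1+n_0)+\min(QS,Q\ell,2^\ell Sn)$, and
\[
\Lambda_\ell^{-2}\asymp\frac{2^{-\ell}}{Sn+n_0}+\frac1{2^\ell(1+n_0)+Q\min(S,\ell)} .
\]
The last term has order $(1/S+1/\ell)/Q$ for $\ell\le K$, and it is at most $2^{K+1-\ell}/Q$ for $K<\ell\le L$. Multiply by $\ell^2$ and sum.
\end{proof}

For $L=\infty$ and $n_0=0$, the case $S=1$ is the sampling counterpart of the rate in~\cite{HL}, and the case $n=1$ is the rate in~\cite{LCH}. The transition occurs at $S\asymp K$. Below it, the sites do as well as a trusted curator holding all the data, up to a constant.

\subsection{Unequal Budgets}

\begin{corollary}\label{cor:power}
Let $n_q=n$ and $\epsilon_q=\epsilon q^{-\beta}$, where $1/2<\beta<1$ and $n\epsilon^2\le1$. If $L\le\min(S,\log_2(n\epsilon))$, then $R_L^2$ has order $L^{1+2\beta}/(n\epsilon)^2$, with constants depending only on $\beta$.
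\end{corollary}
\begin{proof}
Let $\ell\le L$. Since $w_q^2\le n$, the Cauchy--Schwarz inequality shows that every partition in~\eqref{eq:rate} has value at least $\sum_{q\le\ell}w_q\ge n\epsilon\,\ell^{1-\beta}$. The partition with $A_1=\{1,\dots,\ell\}$ and $A_3=\emptyset$ attains this order. Sum $\ell^2/\Lambda_\ell^2$ over $\ell\le L$.
\end{proof}

\subsection{Sites with Different Distributions}\label{sec:noniid}
Algorithm~\ref{alg} lets one site report a level on behalf of the others. This relies on a common distribution, and the rate changes without one.

\begin{theorem}[Rate for the Pooled CDF]\label{thm:noniid}
Let each of $S$ sites have $n$ i.i.d.\ records from its own arbitrary CDF $F_q$, with $\epsilon\le1$ and $\delta\le1/(Sn)$. Assume $Q=Sn^2\epsilon^2\ge2$. The minimax mean squared $L^2$ error for $\bar F=S^{-1}\sum_qF_q$ has order
\[
\frac1{Sn}+\frac{\log^2Q+\log^3(2+n\epsilon)}Q .
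\]
It is attained in one round with pure DP.
\end{theorem}
\begin{proof}
Put $w=n\epsilon$, $k=\lceil\log_2(2+w^2)\rceil$ and $K=\lceil\log_2Q\rceil$. Each site runs Step~2 of Algorithm~\ref{alg} with $u_{q\ell}=w/(2k)$ on all levels $\ell\le k$. It also runs Step~2 with $u_{q\ell}=w/2$ on one level chosen uniformly from $k+1,\dots,k+K$, and multiplies that report by $K$. This is private. The resulting Haar series is unbiased for the first $k+K$ levels of $F_q$. Since $b_\ell^2\le w^{-2}$ for $\ell>k$, its total variance is $O(1/n+(k^3+K^2)/w^2)$. Averaging over the sites divides the variance by $S$, and the squared bias is at most $2^{1-k-K}\le1/Q$.

Taking all $F_q$ equal gives the lower bound $c(1/(Sn)+\log^2Q/Q)$, by Theorem~\ref{thm:lower} and Corollary~\ref{cor:equal}. This suffices if $w^2<2$. Otherwise draw the $F_q$ independently from the prior of Proposition~\ref{prop:bayes} for a single site, with $J$ large. Site $q$ could simulate all other sites with its own coins, so $T$ is the transcript of a private one-site protocol for $F_q$. Proposition~\ref{prop:bayes} and Corollary~\ref{cor:equal} give
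\[
\E\|F_q-\E[F_q\mid T]\|_2^2\gtrsim\log^3(2+w)/w^2 .
\]
The $F_q$ are independent given $T$, by the product property in the proof of Lemma~\ref{lem:compare} with $F_q$ included in the state of site $q$. So the Bayes risk for $\bar F$ is $S^{-2}$ times the sum of these $S$ risks.
\end{proof}

\section{Future Directions}
We have determined the rate of private functional approximation of a one-dimensional CDF when $\epsilon_q\le1$ at the private sites and $\sum_qn_q\delta_q\le1$. For much larger $\delta$, Gaussian noise does better at a single site~\cite{HL}, and the corresponding decentralized rate remains open. So do the cases of large $\epsilon_q$ and of multivariate CDFs. It would also be useful to know when a greedy fit to a non-orthogonal dictionary retains the guarantee of Theorem~\ref{thm:upper}.

\appendices
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:alloc}]
The targets $t_\ell$ are nondecreasing. At a level $k$ that reaches its target, $t_k^2\le\tau_k<2t_k^2$, so at most one accepted offer equals $t_k$.

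Suppose that $\ell$ is the first level that fails. Write $t=t_\ell$, and let $y_q$ be the offers. Then $\sum_qy_q^2<t^2$ and $2^\ell<t^2$. In particular, no offer equals $t$. The set $A_3=\{q:y_q=\sqrt{2^\ell n_q}\}$ satisfies
\[
2^\ell\Big(1+\sum_{q\in A_3}n_q\Big)\le2t^2 .
\]
Every other site offers its whole balance, so $w_q/2=y_q+\sum_{k<\ell}u_{qk}$. Split this sum as $a_q+a_q'$, where $a_q$ collects the terms with $u_{qk}=t_k$. Then $\sum_qa_q\le\ell t$.

The remainder $a_q'$ has three parts: $y_q$, at most one positive term that exhausted the balance, and terms of the form $\sqrt{2^kn_q}$. The terms of the last kind sum to at most $(1-2^{-1/2})^{-1}<3.5$ times the largest of them. By the Cauchy--Schwarz inequality, $(a_q')^2\le16(y_q^2+\sum_{k<\ell}u_{qk}^2)$. Hence $\sum_q(a_q')^2\le32\ell t^2$.

Put a site outside $A_3$ into $A_1$ if $a_q\ge a_q'$, and into $A_2$ otherwise. Since $w_q\le4\max(a_q,a_q')$,
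\[
\Lambda_\ell\le4\ell t+4\sqrt{32}\,\ell t+\sqrt2\,t<30\ell t\le\Lambda_\ell,
\]
a contradiction.

The two constraints on $u_{q\ell}$ hold by construction. Each level, skipped or not, contributes at most $t_\ell^{-2}$ to the sum in the lemma. Since $\Lambda_k$ is nondecreasing and $k^2\le\ell^2+\sum_{i=\ell+1}^k2i$,
\[
\frac{t_\ell^{-2}}{900}=\max_{\ell\le k\le L}\frac{k^2}{\Lambda_k^2}\le\frac{\ell^2}{\Lambda_\ell^2}+\sum_{i=\ell+1}^L\frac{2i}{\Lambda_i^2}.
\]
Summing over $\ell\le L$ gives at most $3R_L^2$.
\end{proof}

The proof of Lemma~\ref{lem:score} needs a comparison that remains valid when sites speak repeatedly. We use Burkholder's method of separately concave functions~\cite{Bur}.

\begin{lemma}[Comparison with Random Signs]\label{lem:compare}
For $q$ in a set $A$ of sites, let $U_q$ be a bounded mean-zero function of the records of site $q$, and put $\zeta_q=\E[U_q\mid T]$. Let $\eta_q$ be independent uniform signs. For all $\beta_q>0$ and $t\in\mathbb R$,
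\[
\E\Big(\sum_{q\in A}\zeta_q-t\Big)_+\le\E\Big(\sum_{q\in A}\beta_q\eta_q-t\Big)_++2\sum_{q\in A}\E(|\zeta_q|-\beta_q)_+ .
\]
\end{lemma}
\begin{proof}
Call the records and coins of a site its state. The states are independent given any prefix of the transcript. Indeed, given the past, the next message is a function of one state, so conditioning on it changes only that factor of the product law. This standard product property is also used in~\cite{LCH}. It follows that the vector of conditional expectations of $(U_q)_{q\in A}$, given successive prefixes, is a martingale that starts at $0$ and ends at $\zeta$. At each step at most one coordinate moves, and the past determines which one.

For $y\in\prod_q[-\beta_q,\beta_q]$, let $M(y)=\E(\sum_qY_q-t)_+$, where the $Y_q\in\{\pm\beta_q\}$ are independent with means $y_q$. In each coordinate, $M$ is affine with slope in $[0,1]$. By Jensen's inequality, $M(y)\ge(\sum_qy_q-t)_+$. For arbitrary $y$, let $\bar y$ be the nearest point of the box, and put
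\[
\Phi(y)=M(\bar y)-\sum_q|y_q-\bar y_q| .
\]
In each coordinate, the successive slopes of $\Phi$ are $1$, a number in $[0,1]$, and $-1$. So $\Phi$ is separately concave, and Jensen's inequality at each step gives $\E\Phi(\zeta)\le\Phi(0)=M(0)$. The lemma follows from
\[
\Big(\sum_qy_q-t\Big)_+\le\Phi(y)+2\sum_q|y_q-\bar y_q|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Take a partition that attains $\Lambda_{2\ell}$. All public sites lie in $A_3$. By conditional Jensen's inequality, independence, and $f_\theta\ge1/2$,
\[
\E_\theta\Big(\sum_{q\in A_3}\zeta_{qI}\Big)^2\le2^{\ell+1}\sum_{q\in A_3}n_q .
\]
Summing over the $2^\ell$ leaves gives $\E_\theta\max_I|\sum_{A_3}\zeta_{qI}|\le2^\ell(2\sum_{A_3}n_q)^{1/2}\lesssim\Lambda_{2\ell}$.

For any other site, $\zeta_{qI}=\sum_{i\le n_q}(p_i-p_i')$. Here $p_i$ is the density, with respect to the true law of $T$, of the law obtained when record $i$ is drawn uniformly from $I$. Likewise, $p_i'$ corresponds to a uniform draw from $[0,1]$. Privacy, applied to the events $\{p_i>e^{\epsilon_q}\}$ and $\{p_i<e^{-\epsilon_q}\}$, gives
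\[
\E_\theta(p_i-e^{\epsilon_q})_+\le\delta_q,\qquad\E_\theta(e^{-\epsilon_q}-p_i)_+\le\delta_q,
\]
and the same holds for $p_i'$. Since $e^{\epsilon_q}-e^{-\epsilon_q}\le3\epsilon_q$, we obtain $\E_\theta(|\zeta_{qI}|-3w_q)_+\le4n_q\delta_q$.

Apply Lemma~\ref{lem:compare} to $\zeta_{qI}$ and to $-\zeta_{qI}$, with $A=A_1\cup A_2$ and
\[
\beta_q=3w_q,\qquad\nu^2=\sum_{q\in A_2}\beta_q^2,\qquad t=\sum_{q\in A_1}\beta_q+\nu\sqrt{2\ell}.
\]
Integrating Hoeffding's tail bound gives $\E(\sum_A\beta_q\eta_q-t)_+\le\nu e^{-\ell}$. Therefore
\[
\E_\theta\max_I\Big|\sum_{q\in A}\zeta_{qI}\Big|\le t+2^{\ell+1}\Big(\nu e^{-\ell}+8\sum_qn_q\delta_q\Big)\lesssim t+2^\ell\lesssim\Lambda_{2\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let a bar denote clipping to $[-1,1]$, and put $\kappa=1/16$. Set $a_I=0$ on leaves. For $v\in\mathcal V_\ell$, define
\[
a_v=|\bar z_v|+\tfrac12(a_{v^+}+a_{v^-}),\qquad y_v=\bar z_v-\kappa(a_{v^+}-a_{v^-}).
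\]
The value at the root is $a=\sum_v|v|\min(|z_v|,1)$. Start a walk at the root, and move from $v$ to $v^\pm$ with probability $(1\pm\kappa\bar y_v)/2$. The probability of ending at $I$ is
\[
\mu_I(z)=\prod_{v\supset I}\frac{1+\kappa h_v(I)\bar y_v}2,
\]
which is Lipschitz in $z$. Call $v$ \emph{good} if $|z_v|<1$ and $|y_v|<1$, and \emph{bad} otherwise. In this proof, $z$ is fixed and expectations are over the walk.

\emph{The walk visits few bad nodes.} In a step from $v$, the expected change in the potential $a_v$ is
\[
-|\bar z_v|+\tfrac12\kappa\bar y_v(a_{v^+}-a_{v^-})=-|\bar z_v|+\tfrac12\bar y_v(\bar z_v-y_v)\le-\tfrac12|\bar z_v|-\tfrac12\bar y_vy_v .
\]
This is never positive, and it is at most $-1/2$ at a bad node. The potential starts at $a$ and ends at $0$. So the number $B$ of bad nodes visited satisfies $\E B\le2a$.

\emph{Good nodes contribute to the derivative.} Write $\partial_I=\langle d^I,\nabla\rangle$. By the chain rule for Lipschitz functions, for almost every $z$,
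\begin{equation}\label{eq:div}
\sum_I\partial_I\mu_I=\E\sum_{v\supset I}\frac{\kappa\,\ind(|y_v|<1)\,h_v(I)\,\partial_Iy_v}{1+\kappa h_v(I)\bar y_v},
\end{equation}
where $I$ on the right is the endpoint of the walk. The vector $d^I$ is supported on the ancestors of $I$, and there $h_v(I)d_v^I=|d_v^I|\le1$. Only one half of $v$ contains $I$, so $|\partial_I(a_{v^+}-a_{v^-})|\le1+\frac12+\frac14+\dots=2$. Consequently
\[
h_v(I)\,\partial_Iy_v\ge\ind(|z_v|<1)\,|d^I_v|-\tfrac18 .
\]

Condition on the walk passing through $v$ and then through a given half $u$ of $v$. We claim that the conditional mean of $|d^I_v|$ is at least $15/64$. If $u$ is a leaf or the parent of leaves, then $|d^I_v|=1/2$. Otherwise the walk enters one of the two middle quarters of $u$ with probability at least $(1-\kappa)/2=15/32$, and $|\psi_v|\ge1/2$ there. This proves the claim.

The denominator in~\eqref{eq:div} is twice the probability of the step from $v$ to $u$. Given a visit to $v$, its term therefore has mean at least $7\kappa/64$ if $v$ is good, and at least $-8\kappa/64$ if $v$ is bad. The walk visits $\ell$ nodes of $\mathcal V_\ell$, so
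\[
\sum_I\partial_I\mu_I\ge\frac\kappa{64}(7\ell-15\,\E B)\ge2^{-10}(7\ell-30a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
This is the usual Calder\'on--Zygmund argument. The functions $\psi_v'$ are orthogonal, with $\|\psi_v'\|_2^2=16/|v|$. For $g_0\in L^2$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\int_0^1\sum_{v\ni y}\Big(\int\psi_v'g_0\Big)^2dy\le16\|g_0\|_2^2 .
\end{equation}
We may assume $\|g\|_1\le\lambda$. Select the maximal dyadic intervals on which the mean of $|g|$ exceeds $\lambda$. Their total length is at most $\|g\|_1/\lambda$, so the union $\Omega$ of their parents has measure at most $2\|g\|_1/\lambda$. Replace $g$ by its mean on each selected interval to obtain $g_0$. Then $|g_0|\le2\lambda$ almost everywhere, and $\|g_0\|_2^2\le2\lambda\|g\|_1$.

If $y\notin\Omega$ and $v\ni y$, each selected interval is disjoint from $v$ or lies in one quarter of $v$. So $\psi_v'$ is constant on it, and $\int\psi_v'g=\int\psi_v'g_0$. By~\eqref{eq:bessel} and Markov's inequality, the part of the set in question outside $\Omega$ has measure at most $32\|g\|_1/\lambda$.
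\end{proof}

\end{document}
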